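# Two-Stage Bayesian Variable Selection with an Unrestricted Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selection consistency theorems for sparse linear regression typically require the true model to be separated from its competitors by an amount of order $\log p$, where $p$ is the number of covariates. We show that the required separation stops growing with $p$. If it is measured against all competing models of size at most $d$, then $\log p$ can be replaced by $\min\{\log p,\,10(n/d)\log d\}$ for every fixed design. A two-stage Bayesian procedure attains this bound without knowing the error variance or the true dimension, which may grow. No growth condition on $p$ and no eigenvalue condition is needed, and no method can improve the bound by more than a factor of order $\log d$. We also find exactly when a separation proportional to $n$ suffices for all $p$: the ratio of $d$ to the sparsity must diverge. These results strengthen the main theorem of Mukhopadhyay and Dutta (2024) and repair it in the case $\log p\asymp n$.

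*Key words:* Model selection consistency; Identifiability; Screening; Minimax lower bound.

**AMS Subject Classifications:** 62J05; 62F15; 62C20.

## 1. Introduction

A sparse regression model can be recovered only if wrong models cannot imitate its mean. Let $\mu\in\mathbb R^n$ be that mean, $\sigma^2$ the error variance, and $\gamma_c$ the set of the $s$ active covariates. Write $P_W$ for the projection onto the span of the covariates in a set $W$. We measure identifiability by

$$\Lambda_d=\min_{|W|\le d,\ W\not\supseteq\gamma_c}\ \frac{\|(I-P_W)\mu\|^2}{\sigma^2\,|\gamma_c\setminus W|},\tag{1}$$

and call it the *separation at depth $d$*. This paper asks how large $\Lambda_d$ must be when the number $p$ of covariates is arbitrary.

On the frequentist side, Shen *et al.* (2012, 2013) and Guo *et al.* (2020) proved that best subset selection with known $s$ is consistent when $\Lambda_s\gtrsim\log p$. Roy *et al.* (2023) refined this through geometric complexities of the design. Zhang *et al.* (2026) allow unknown $s$ and heavier tails, and their all-subset result again needs a separation of order at least $\log p$. Verzelen (2012) showed that support recovery can fail even for exponentially large coefficients once $s\log(p/s)$ is large compared with $n$.

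On the Bayesian side, strong selection consistency means that the posterior probability of $\gamma_c$ tends to one. It was established for subexponential $p$ by Narisetty and He (2014) and Li *et al.* (2023), among others. Mukhopadhyay and Dutta (2024), abbreviated MD below, aim at exponential $p$. They draw a model of size $d\asymp\log n$ from the posterior and then draw one of its submodels. Their Theorem 3 asserts strong consistency under four conditions:

- (A1) $\log p=b_0n^r$ with $0<r\le1$.
- (A2) $s$ is fixed and $\|\mu\|^2=O(n)$.
- (A3) Gram matrices of at most $d$ columns have eigenvalues between a positive constant and a multiple of $n^2$.
- (A4) For all $W$ in (1), $\|(I-P_W)\mu\|^2$ exceeds both $4\sigma^2s\log p$ and a multiple of $n^a$, for some $a>1/2$.

Our main result, Theorem 3, gives a two-stage procedure that is strongly consistent when

$$\Lambda_d\ \ge\ (2+4\epsilon)\min\Big\{\log p,\ \frac{10\,n\log d}{d}\Big\}+C_\epsilon\log s .$$

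It removes (A1) and (A3), weakens (A4), and lets $s$ and the signal-to-noise ratio grow. At the depth $d\asymp\log n$ of MD, a separation of order $n\log\log n/\log n$ suffices for every $p$. At depth $\sqrt n$, order $\sqrt n\log n$ suffices. Theorems 4 and 5 address optimality. Proposition 1 gives instances where our procedure is consistent, while that of MD, or best subset selection with known $s$, is not.

Several ingredients come from earlier work. The closest methodological idea is that of Williams and Hannig (2019), who build on Johnson and Rossell (2012) and discard a model when a *smaller* model can reproduce its fit. We compare with *larger* models, and this is what removes the dependence on $p$. Our counting lemma adapts the sphere-packing bound for Euclidean superimposed codes (Ericson and Györfi, 1988; Füredi and Ruszinkó, 1999) to overlapping supports with real coefficients. Lemma 3 rests on Maurey's averaging argument (Pisier, 1981).

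Section 2 gives the prior and Section 3 the procedure. Section 4 treats consistency, Section 5 treats optimality, and Section 6 concludes. All proofs are in Section A.

## 2. The prior setup and the MAP approach

We observe

$$y=\mu+\xi,\qquad \mu=X\beta,\qquad \xi\sim N(0,\sigma^2I_n),\tag{2}$$

where $X$ is any nonrandom $n\times p$ matrix, with columns $x_1,\dots,x_p$. The true model $\gamma_c$ is the support of $\beta$, and $s=|\gamma_c|\ge1$. For $\gamma\subseteq\{1,\dots,p\}$, let $X_\gamma$ be the corresponding submatrix and put $R_\gamma=\|(I-P_\gamma)y\|$, with $P_\emptyset=0$.

The user chooses a depth $d$ with $3\le d\le n$, a maximal model size $m\le d$, and a number $\epsilon\in(0,1]$. The candidate class $\mathcal G_m$ consists of the models with $1\le|\gamma|\le m$ for which $X_\gamma$ has full column rank. The role usually played by $\log p$ is taken by

$$h=\min\{\log p,\ 10(n/d)\log d\}.\tag{3}$$

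### 2.1. Prior specification and posterior weights

Given $\gamma$, we use Zellner's (1986) prior $\beta_\gamma\mid\sigma^2\sim N(0,g\sigma^2(X_\gamma'X_\gamma)^{-1})$, together with $\pi(\sigma^2)\propto1/\sigma^2$. Models receive the Bernoulli prior with inclusion odds $\sqrt{1+g}\,e^{-(1+\epsilon)h}$, restricted to $\mathcal G_m$. Tying the odds to $g$ in this way follows Dellaportas *et al.* (2012).

The marginal likelihood of $\gamma$ is proportional to $(1+g)^{-|\gamma|/2}(R_\gamma^2+\|y\|^2/g)^{-n/2}$. Its posterior probability is therefore proportional to

$$w_\gamma=e^{-(1+\epsilon)h|\gamma|}\big(R_\gamma^2+\|y\|^2/g\big)^{-n/2}.\tag{4}$$

We also allow the limit $g=\infty$ in (4). The maximum a posteriori (MAP) model in a class is the one with the largest weight.

## 3. Implementation for an arbitrary number of covariates

For a model $\gamma$ and a vector $v$, define

$$D(\gamma,v)=\min\big\{\|(I-P_W)v\|:\ |W|\le d,\ |\gamma\setminus W|=1\big\}.$$

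This is the smallest error in reproducing $v$ when one covariate of $\gamma$ is removed and others are added, up to a total of $d$.

**Stage 1: Screening.** With $\tau=\sqrt{h/n}$, retain the class

$$\mathcal G^\star=\{\gamma\in\mathcal G_m:\ D(\gamma,P_\gamma y)\ge\tau R_\gamma\}.\tag{5}$$

Thus a model survives if its own fit is identifiable relative to its own residual.

**Stage 2: Model selection.** Draw a model from the posterior restricted to $\mathcal G^\star$. The law of the output is

$$P_2(\gamma\mid y)=w_\gamma\Big/\sum_{\gamma'\in\mathcal G^\star}w_{\gamma'}\qquad(\gamma\in\mathcal G^\star),$$

and $P_2(\gamma\mid y)=0$ for $\gamma\notin\mathcal G^\star$. An empty $\mathcal G^\star$ counts as a failure. Our guarantees also apply to the MAP model in $\mathcal G^\star$.

**Remark 1:** Exact screening takes $p^{O(d)}$ least squares fits. Theorem 3 of MD likewise concerns exact sampling among $\binom pd$ models. Our results are statistical, and we do not claim a fast algorithm.

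## 4. Model selection consistency

Fix $\epsilon\in(0,1]$ and put $C=6400/\epsilon^2$. Let $c>0$ be a sufficiently small constant depending only on $\epsilon$. The phrase *with high probability* means with probability at least $1-c_1e^{-c_2h}$, where $c_1,c_2>0$ depend only on $\epsilon$. The theorems of this section are therefore non-asymptotic and uniform over designs.

**Assumptions:**

(B1) $s\le m\le c\min\{d,\,n/h\}$, $\ h\ge1/c$, and $g\ge c^{-1}\{1+\|\mu\|^2/(n\sigma^2)\}$.

(B2) $\Lambda_d\ge\lambda$, where $\lambda=(2+4\epsilon)h+C\log s$.

Assumption (B1) places no upper bound on $p$. Its bound on $m$ holds for every $p$ if $10m\log d\le cd$. Since $h\ge\min\{\log p,10\log n\}$, the condition on $h$ only asks that $n$ and $p$ be large. The condition on $g$ is void when $g=\infty$.

### 4.1. Consistency of the first stage

After screening, the competitors that matter are no more numerous than they would be with only $e^h$ inactive covariates.

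**Theorem 1:** Under (B1) and (B2), there is a nonrandom class $\mathcal L\subseteq\mathcal G_m$ with the following properties.

A. For each $f\ge0$, at most $e^{fh}$ sets of size $f$ have the form $\gamma\setminus\gamma_c$ with $\gamma\in\mathcal L$.

B. With high probability, $\gamma_c\in\mathcal G^\star$.

C. With high probability, $\sum_{\gamma\in\mathcal G^\star\setminus\mathcal L}w_\gamma/w_{\gamma_c}\le e^{-n/4}$.

When $p$ is huge, some wrong models may nearly interpolate $y$ and so have enormous weight. The proof shows that (5) removes all of them, although $\sigma$ is unknown.

### 4.2. Consistency of the second stage

Within any class of this size, the true model carries almost all the weight.

**Theorem 2:** Assume (B1) and (B2). Let $\mathcal L\subseteq\mathcal G_m$ be any nonrandom class with property A of Theorem 1. Then, with high probability,

$$\sum_{\gamma\in\mathcal L\setminus\{\gamma_c\}}w_\gamma/w_{\gamma_c}\le e^{-\epsilon h/80}.$$

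### 4.3. Consistency of the full procedure

**Theorem 3:** Consider model (2) with an arbitrary design and an arbitrary number of covariates. Under (B1) and (B2), with probability at least $1-c_1e^{-c_2h}$,

$$P_2(\gamma_c\mid y)\ \ge\ 1-2e^{-\epsilon h/80}.$$

The next statement specializes this to the asymptotic setting of MD.

**Corollary 1:** Let $s$ be bounded, and let $p\to\infty$ and $d\to\infty$ at any rates, with $d\le n$. Take $\epsilon=1/4$ and $m=\lfloor\sqrt d\rfloor$. Take $g=\infty$, or any $g\to\infty$ if $\|\mu\|^2=O(n\sigma^2)$. If

$$\Lambda_d\ge\min\{4\log p,\ 40(n/d)\log d\}$$

for all large $n$, then $P_2(\gamma_c\mid y)\to1$ in probability. In particular, this holds under (A4), and it holds whenever $\liminf\Lambda_d/n>0$.

**Remark 2:** The best subset results cited in Section 1 need separation only at depth $s$, so Theorem 3 does not contain them. It goes beyond them when $\log p\gg(n/d)\log d$, where the separation they require is of larger order than (B2). There is no conflict with Verzelen (2012), who measures the signal by the size of the coefficients and not by (1).

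## 5. Optimality and comparison with earlier procedures

### 5.1. A lower bound for all methods

**Theorem 4:** There is an absolute constant $c_0>0$ with the following property. Let $n\ge100$, $1\le s\le n/2$, $1\le d\le n$ and $p\ge\max\{2s,32\}$. Then there are an $n\times p$ design and finitely many coefficient vectors, each with $s$ nonzero entries and, for $\sigma=1$,

$$\Lambda_d\ge c_0\min\{\log p,\ n/d+\log n\},$$

such that every selection rule errs with probability at least $1/2$ under one of them.

Under (B1) we have $\log s\le h$, so $\lambda\le(6+C)h$. Hence (B2) is optimal up to a factor of order $\log d$. It is optimal up to a constant when $\log p\lesssim n/d+\log n$, and also when $d\asymp n$.

### 5.2. Separation proportional to the sample size

Classical fixed-dimensional theory assumes that $\|(I-P_W)\mu\|^2$ is of order $n$ for every wrong model (Fernández *et al.*, 2001). We determine exactly when this assumption suffices for all $p$.

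Let $1\le s_n\le d_n\le n/2$. For $\delta>0$, let $\Theta_\delta(X)$ be the set of $(\beta,\sigma)$ with $1\le|\gamma_c|\le s_n$ and

$$\|(I-P_W)\mu\|^2\ge\delta n\sigma^2\quad\text{whenever }|W|\le d_n\text{ and }W\not\supseteq\gamma_c.$$

**Theorem 5:**

A. Suppose $d_n/s_n\to\infty$, and fix any $\delta>0$. Apply (5) with $d=d_n$, $m=s_n$ and $\tau=\sqrt\delta/2$, and select the survivor with the smallest $R_\gamma$. The error probability tends to zero, uniformly over $p$, $X$ and $\Theta_\delta(X)$.

B. Suppose $\liminf d_n/s_n<\infty$. Then there is $\delta>0$ such that, for infinitely many $n$ and some design $X$, every rule has worst-case error probability at least $1/2$ on $\Theta_\delta(X)$.

### 5.3. Instances where earlier procedures fail

**Proposition 1:** Let $p=\lfloor e^{2n}\rfloor$, $d=\lfloor(\log n)/12\rfloor$ and $\sigma=1$. For large $n$ there are designs with centered columns, satisfying (A3), for which $\mu=b(x_1+x_2)$ has $\Lambda_d=b^2n$ and the following statements hold.

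(a) If $b^2=17$, then (A1)–(A4) hold. Yet the probability that the procedure of MD selects $\gamma_c$ tends to zero, for any choice $g_n\ge1$ of its hyperparameter.

(b) If $b^2=1/4$, then with probability tending to one some model of size two has a smaller residual than $\gamma_c$. So every criterion that ranks models of equal size by their residuals is inconsistent.

Our procedure is consistent in both cases, by Corollary 1.

**Remark 3:** Part (a) shows that Theorem 3 of MD fails as stated when $r=1$, so their procedure had to be changed. Their proof bounds $(1+\Delta_0/(n\sigma^2))^{n/2}$ below by roughly $\exp\{\Delta_0/(2\sigma^2)\}$, where $\Delta_0$ is the bound in (A4). That step needs $\Delta_0=o(n)$.

We read their size bound "$\lesssim\log n$" as a fixed multiple of $\log n$. If (A3), with full rank, were imposed for every multiple, no design would satisfy it at $r=1$. Indeed, for $t\asymp\log n$ the $\binom pt$ sums of $t$ columns would be a constant distance apart in a ball of radius $O(n\sqrt t)$. This forces $b_0t\le(1+o(1))\log n$.

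## 6. Concluding remarks

Identifiability against larger models limits the number of models that can compete with the truth. Screening by its empirical version makes this limit usable without knowledge of $\sigma$. Strong selection consistency then holds for any number of covariates.

Two questions remain. First, we have not closed the factor $\log d$ between Theorems 3 and 4. A similar logarithmic gap is a long-standing problem for nearly orthogonal vectors (Alon, 2009). Second, the screening step is exhaustive and our constants are not tuned for practice. It would be useful to know for which designs a fast approximation keeps the guarantee.

## A. ANNEXURE

Both stages are invariant under rescaling of $y$, so we take $\sigma=1$ throughout. For $z\in\mathbb R^n$ and $\rho,a>0$, define

$$\mathcal N(z,\rho,a)=\{\gamma\in\mathcal G_m:\ \|v-z\|\le\rho\text{ and }D(\gamma,v)\ge a\text{ for some }v\in\operatorname{span}X_\gamma\}.$$

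We use the following small-ball bound. Let $\zeta$ be normal in $\mathbb R^\nu$, with identity covariance and any mean, where $3n/4\le\nu\le n$. Its density is at most $(2\pi)^{-\nu/2}$, and the unit ball has volume at most $(2\pi e/\nu)^{\nu/2}$. Hence, for $0<r\le1/2$,

$$P(\|\zeta\|\le r\sqrt n)\le(er^2n/\nu)^{\nu/2}\le(2r)^{3n/4}.\tag{6}$$

### A.1. Auxiliary results

**Lemma 1:** Let $S\subseteq\{1,\dots,p\}$, and let $f,k\ge1$ be integers with $|S|+2kf\le d$. The number of sets of size $f$ of the form $\gamma\setminus S$, with $\gamma\in\mathcal N(z,\rho,a)$, is at most

$$(2ek)^f\,(1+2k\rho/a)^{n/k}.$$

**Proof:** Let $\mathcal F$ be the family of these sets. For each $F\in\mathcal F$, fix a model $\gamma_F$ with $\gamma_F\setminus S=F$, and a vector $v_F=Xb^F$ that witnesses $\gamma_F\in\mathcal N(z,\rho,a)$, with $b^F$ supported in $\gamma_F$. We have $b^F_j\ne0$ for $j\in F$, since otherwise $W=\gamma_F\setminus\{j\}$ would give $D(\gamma_F,v_F)=0$.

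Assign independent random signs to the $p$ coordinates. They agree with the signs of $b^F$ on $F$ with probability $2^{-f}$. So there is a subfamily $\mathcal F'$ of size at least $2^{-f}|\mathcal F|$ within which, for each $j$, the numbers $b_j^F$ with $F\ni j$ have a common sign.

Consider the unions $U=F_1\cup\dots\cup F_k$ of ordered $k$-tuples from $\mathcal F'$. A given union arises from at most $\binom{kf}{f}^k\le(ek)^{fk}$ tuples. So there are at least $\{|\mathcal F|/(2ek)^f\}^k$ distinct unions. For each union, fix one tuple and put $V_U=v_{F_1}+\dots+v_{F_k}$. All these points lie within distance $k\rho$ of $kz$.

Take two unions $U\ne U'$. By symmetry we may assume that some $j$ lies in $U\setminus U'$. Let $(F_1,\dots,F_k)$ be the tuple of $U$, with $j\in F_i$. The set $W=(S\cup U\cup U')\setminus\{j\}$ satisfies $|W|\le d$ and $\gamma_{F_i}\setminus W=\{j\}$. Moreover,

$$(I-P_W)(V_U-V_{U'})=\Big(\sum_{l=1}^kb_j^{F_l}\Big)(I-P_W)x_j .$$

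The nonzero terms of the sum have the same sign. Therefore

$$\|V_U-V_{U'}\|\ge|b_j^{F_i}|\,\|(I-P_W)x_j\|=\|(I-P_W)v_{F_i}\|\ge a .$$

By comparison of volumes, a ball of radius $k\rho$ contains at most $(1+2k\rho/a)^n$ points at mutual distance at least $a$. Taking $k$th roots proves the lemma. □

**Lemma 2:** Let $m\le n/4$, and define $\mathcal G^\star$ by (5) with any $\tau>0$. Put $\mathcal L_\theta=\mathcal N(\mu,4\sqrt n,\tau\sqrt n/(8\theta))$, and suppose that $|\mathcal L_\theta|\le e^{n/2}\theta^{n/4}$ for all $\theta\ge1$. Then, with probability at least $1-3e^{-n/3}$, we have $\|\xi\|\le2\sqrt n$, and every $\gamma\in\mathcal G^\star$ with $R_\gamma\le2\sqrt n$ satisfies

$$R_\gamma>\sqrt n/8\qquad\text{and}\qquad\gamma\in\mathcal L_1 .$$

**Proof:** Chernoff's bound gives $P(\|\xi\|>2\sqrt n)\le e^{-n/3}$. Suppose $\|\xi\|\le2\sqrt n$. Any model with $R_\gamma\le2\sqrt n$ then has $\|P_\gamma y-\mu\|\le4\sqrt n$. If it survives and $R_\gamma>\sqrt n/8$, it belongs to $\mathcal L_1$, with witness $P_\gamma y$.

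It remains to exclude smaller residuals. Almost surely no $R_\gamma$ vanishes. Let $r=2^{-i}$ with $i\ge3$. A survivor with $r\sqrt n/2<R_\gamma\le r\sqrt n$ belongs to the nonrandom class $\mathcal L_{1/(4r)}$. Apply (6) to $(I-P_\gamma)y$ for each member of that class, and sum over $i$. The total probability is at most

$$\sum_{i\ge3}e^{n/2}(4\cdot2^{-i})^{-n/4}(2\cdot2^{-i})^{3n/4}\le2e^{n/2}\,2^{-5n/4}\le2e^{-n/3}.\qquad\square$$

**Lemma 3:** Let $\mathcal V\subseteq\mathbb R^n$ be nonempty, let $k\ge2$ be an integer, and put $\alpha=1-1/k$. Suppose that every average of $k$ points of $\mathcal V$, with repetitions allowed, has squared norm at least $\Delta_*$. Then there are $u\in\mathbb R^n$ and $\Delta\ge\Delta_*$ such that $\|u\|^2\le2\Delta$ and

$$\|v\|^2\ge\Delta+\alpha\|v-u\|^2\qquad\text{for all }v\in\mathcal V .$$

**Proof:** Let $\mathcal K\subseteq\mathbb R^n\times[0,\infty)$ be the closed convex hull of the points $(v,\|v\|^2)$, $v\in\mathcal V$. Put $\phi(u,t)=\alpha\|u\|^2+t/k$. If $V_1,\dots,V_k$ are independent draws from a finitely supported law on $\mathcal V$, then

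$$\phi(EV_1,E\|V_1\|^2)=E\,\|(V_1+\dots+V_k)/k\|^2\ge\Delta_* .$$

By continuity, $\phi\ge\Delta_*$ on $\mathcal K$. The sublevel sets of $\phi$ in $\mathcal K$ are compact, so its minimum $\Delta$ is attained at some $(u,t)$. Clearly $\|u\|^2\le\Delta/\alpha\le2\Delta$.

The derivative of $\phi$ at $(u,t)$ towards $(v,\|v\|^2)$ is nonnegative, that is, $2\alpha\langle u,v-u\rangle+(\|v\|^2-t)/k\ge0$. Hence

$$\|v\|^2-\alpha\|v-u\|^2=\|v\|^2/k+2\alpha\langle u,v\rangle-\alpha\|u\|^2\ge t/k+\alpha\|u\|^2=\Delta.\qquad\square$$

**Lemma 4:** Let $\nu\ge50$, $t\ge1$ and $N\ge16$ be integers, with $N\le\nu$ or $(t+1)\log N\le\nu/64$. There are $u_1,\dots,u_N\in\mathbb R^\nu$ such that:

(a) each $u_i$ has squared distance at least $(\log N)/18$ from the span of any $t$ or fewer of the others;

(b) every rule that guesses $i$ from a normal observation with mean $u_i$ and covariance $I_\nu$ errs with probability at least $1/2$ for some $i$.

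**Proof:** We first find a $\nu\times N$ matrix whose submatrices with at most $t+1$ columns have all singular values in $[1/2,3/2]$. If $N\le\nu$, take orthonormal columns.

Otherwise $t+1\le\nu/16$, and we take independent normal entries with mean zero and variance $1/\nu$. By Davidson and Szarek (2001, Theorem II.13), the singular values of a given set of $t+1$ columns lie within $\sqrt{(t+1)/\nu}+x$ of one, except with probability at most $2e^{-\nu x^2/2}$. For $x=1/4$, the union bound over these sets is at most $2N^{t+1}e^{-\nu/32}\le2e^{-\nu/64}<1$. So the required matrix exists.

Multiply its columns by $\sqrt{(2/9)\log N}$ to obtain the $u_i$. This gives (a), and also $\|u_i\|^2\le(\log N)/2$. Each of the $N$ laws thus has Kullback–Leibler divergence at most $(\log N)/4$ from the standard normal law. By Fano's inequality, the average success probability is at most $\{(\log N)/4+\log2\}/\log N\le1/2$. □

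### A.2. Main results

In the proofs of Theorems 1–3, put $\eta=\epsilon/20$, so that $C=16/\eta^2$. We take $c\le10^{-3}$, and decrease it finitely many times depending only on $\eta$. Assumption (B1) gives $d\ge m/c$, $h\ge1/c$ and $mh\le cn$.

By (B2), no column of $X_{\gamma_c}$ lies in the span of the others, so $\gamma_c\in\mathcal G_m$. Put $B=R_{\gamma_c}^2+\|y\|^2/g$. Here $R_{\gamma_c}^2\sim\chi^2_{n-s}$ with $s\le cn$, and $\|y\|^2/g\le8cn$ when $\|\xi\|\le2\sqrt n$. The bound $P(|\chi^2_\nu-\nu|>x\nu)\le2e^{-\nu x^2/8}$, valid for $0<x<1$, shows that with high probability

$$(1-\eta)n\le B\le(1+\eta)n.\tag{7}$$

#### A.2.1. Proof of Theorem 1

**[Part A.]** Let $\theta\ge1$, $\rho/a\le32\theta/\tau$ and $0\le f\le m$. We claim that, for every $z$,

$$\big|\{\gamma\setminus\gamma_c:\ \gamma\in\mathcal N(z,\rho,a),\ |\gamma\setminus\gamma_c|=f\}\big|\le e^{fh}\theta^{n/4}.\tag{8}$$

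This is immediate if $f=0$ or $h=\log p$. Otherwise $h=10(n/d)\log d$, so $1/\tau\le\sqrt d$. Take $k=\lfloor d/(3f)\rfloor$. Since $d\ge1000m$, we have

$$k\ge\frac d{4f}\ge4,\qquad s+2kf\le d,\qquad 2ek\le d^2,\qquad 1+\frac{2k\rho}{a}\le\theta(1+22d^{3/2})\le\theta d^2 .$$

Lemma 1, with $S=\gamma_c$, bounds the left side of (8) by $d^{2f+8fn/d}\theta^{n/4}$. Since $d\le n$, this proves (8).

At most $2^s$ models share a given set $\gamma\setminus\gamma_c$. Summing over $f$ gives

$$|\mathcal N(z,\rho,a)|\le2^s(m+1)e^{mh}\theta^{n/4}\le e^{2mh}\theta^{n/4}\le e^{2cn}\theta^{n/4}.\tag{9}$$

Let $\mathcal L$ be the class $\mathcal L_1$ of Lemma 2. Part A is then (8) with $\theta=1$.

**[Part B.]** For $j\in\gamma_c$, let $t_j$ be the minimum of $\|(I-P_W)x_j\|$ over all $W$ with $|W|\le d$ and $\gamma_c\setminus W=\{j\}$. Let $\hat\beta$ be the least squares estimator in the true model. Then

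$$D(\gamma_c,P_{\gamma_c}y)=\min_{j\in\gamma_c}|\hat\beta_j|\,t_j ,$$

while (B2) gives $|\beta_j|t_j\ge\sqrt\lambda$. The variable $(\hat\beta_j-\beta_j)t_j$ is centered normal, with variance $t_j^2/\|(I-P_{\gamma_c\setminus\{j\}})x_j\|^2\le1$. Hence $D(\gamma_c,P_{\gamma_c}y)\ge\frac34\sqrt\lambda$, except with probability at most $2se^{-\lambda/32}\le2e^{-h/16}$.

On the event (7), $\tau R_{\gamma_c}\le\sqrt{(1+\eta)h}\le\sqrt{\lambda/2}<\frac34\sqrt\lambda$. So $\gamma_c$ survives with high probability.

**[Part C.]** By (9), Lemma 2 applies. So with high probability every survivor outside $\mathcal L$ has $R_\gamma>2\sqrt n$.

Let $r=2^i$ with $i\ge1$. A survivor with $r\sqrt n<R_\gamma\le2r\sqrt n$ lies in $\mathcal N(y,2r\sqrt n,\tau r\sqrt n)$. Since (9) holds for every center, there are at most $e^{2cn}$ such survivors. On the event (7), each of them satisfies

$$w_\gamma/w_{\gamma_c}\le e^{2sh}\{B/(r^2n)\}^{n/2}\le e^{2cn}(2/r^2)^{n/2}.$$

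Summing over $i$ gives at most $2e^{4cn}2^{-n/2}\le e^{-n/4}$. □

#### A.2.2. Proof of Theorem 2

Write each $\gamma\in\mathcal L\setminus\{\gamma_c\}$ as $(\gamma_c\setminus T)\cup F$, with $T\subseteq\gamma_c$ and $F\cap\gamma_c=\emptyset$. Put $\ell=|T|$ and $f=|F|$, so that $\ell,f\le m$ and $\ell+f\ge1$. By property A, at most $s^\ell e^{fh}$ models have a given pair $(\ell,f)$.

*Step 1: a lower bound for the residuals.* Let $\Pi_T=I-P_{\gamma_c\setminus T}$. Let $\mathcal V_T$ be the set of vectors $\Pi_T(Xb-\mu)$, where $b$ has at most $m$ nonzero entries and vanishes on $\gamma_c$. Take $k=\lfloor d/m\rfloor-1$ and $\alpha=1-1/k$. Then $s+km\le d$, and $1/\alpha\le1+\eta$ for small $c$.

An average of $k$ points of $\mathcal V_T$ has the form $x-\mu$, with $x\in\operatorname{span}X_W$ for some $W$ satisfying $|W|\le d$ and $\gamma_c\setminus W=T$. For $T\ne\emptyset$, its squared norm is at least $\ell\lambda$ by (B2). Lemma 3 gives nonrandom $u_T$ and $\Delta_T\ge\ell\lambda$ such that $\|u_T\|^2\le2\Delta_T$ and

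$$\|v\|^2\ge\Delta_T+\alpha\|v-u_T\|^2\qquad(v\in\mathcal V_T).$$

For $T=\emptyset$, the same holds with $u_T=0$ and $\Delta_T=0$.

The residual of $\gamma$ is $(I-P_\gamma)y=\Pi_T\xi-v$, where $v=\Pi_T(Xb-\mu)$ for some $b$ supported in $F$. Also $R_{\gamma_c}\le\|\Pi_T\xi\|$. The vector $v-u_T$ lies in the span of $\Pi_T\mu+u_T$ and the columns of $\Pi_TX_F$. This space is nonrandom and has dimension at most $f+1$. Let $q_\gamma$ be the squared norm of the projection of $\xi$ onto it. Then

$$\begin{aligned}R_\gamma^2-R_{\gamma_c}^2&\ge\|v\|^2-2\langle\xi,v\rangle\\&\ge\Delta_T-2\langle\xi,u_T\rangle+\alpha\|v-u_T\|^2-2\langle\xi,v-u_T\rangle\\&\ge\Delta_T-2\langle\xi,u_T\rangle-q_\gamma/\alpha .\end{aligned}$$

*Step 2: control of the noise.* For $T\neq\emptyset$, the normal tail bound gives $P(2\langle\xi,u_T\rangle>\eta\Delta_T)\le e^{-\eta^2\Delta_T/16}$. By the choice of $C$, the sum of these probabilities is at most

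$$\sum_{\ell\ge1}\big(se^{-\eta^2\lambda/16}\big)^\ell\le2e^{-\eta^2h/8}.$$

So with high probability, for all $\gamma\in\mathcal L\setminus\{\gamma_c\}$,

$$R_\gamma^2-R_{\gamma_c}^2\ge(1-\eta)\ell\lambda-(1+\eta)q_\gamma .\tag{10}$$

Next define

$$z_\gamma=\exp\Big\{\frac{q_\gamma}{2+\eta}-(1+\eta)fh-\eta\ell\lambda\Big\},\qquad Z=\sum_{\gamma\in\mathcal L\setminus\{\gamma_c\}}z_\gamma .$$

With $A=(1+2/\eta)^{1/2}$, the chi-square moment generating function gives $Ee^{q_\gamma/(2+\eta)}\le A^{f+1}$. For small $c$, both $se^{-\eta\lambda}$ and $Ae^{-\eta h}$ are at most $e^{-\eta h/2}\le1/4$. Therefore

$$EZ\le A\sum_{\ell+f\ge1}(se^{-\eta\lambda})^\ell(Ae^{-\eta h})^f\le4Ae^{-\eta h/2}.$$

By Markov's inequality, with high probability

$$Z\le e^{-\eta h/4}.\tag{11}$$

*Step 3: summing the weights.* Assume (7), (10) and (11). Each $z_\gamma$ is at most one, so $(1+\eta)q_\gamma\le2m\lambda$. Since $s\le\min\{p,d\}$, we have $\log s\le h$. Hence $m\lambda\le(6+C)cn\le\eta n/4$ for small $c$.

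Both terms on the right of (10) are thus at most $\eta B$ in absolute value. Using $\log(1+x)\ge x-\eta|x|$ for $|x|\le\eta$, and $\eta\le1/20$, we get

$$\frac n2\log\Big(1+\frac{R_\gamma^2-R_{\gamma_c}^2}{B}\Big)\ge\frac{(1-\eta)^2}{2(1+\eta)}\ell\lambda-\frac{(1+\eta)^2}{2(1-\eta)}q_\gamma\ge\frac{1-3\eta}{2}\ell\lambda-\frac{1+4\eta}{2+\eta}q_\gamma .$$

Insert this in (4), and express $q_\gamma$ through $z_\gamma$. Since $(1-3\eta)/2-\eta(1+4\eta)\ge(1-6\eta)/2$, the result is

$$\frac{w_\gamma}{w_{\gamma_c}}\le z_\gamma^{1+4\eta}\exp\Big\{-\big[1+\epsilon-(1+4\eta)(1+\eta)\big]fh-\Big[\frac{1-6\eta}{2}\lambda-(1+\epsilon)h\Big]\ell\Big\}.$$

The first bracket is nonnegative because $\epsilon=20\eta$. The second is nonnegative because $\lambda\ge2(1+2\epsilon)h$ and $(1-6\eta)(1+2\epsilon)\ge1+\epsilon$. Thus $w_\gamma/w_{\gamma_c}\le z_\gamma$. The theorem follows from (11), as $\eta/4=\epsilon/80$. □

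#### A.2.3. Proofs of Theorem 3 and Corollary 1

Apply Theorem 2 to the class $\mathcal L$ of Theorem 1. With high probability, $\gamma_c\in\mathcal G^\star$ and

$$\frac1{P_2(\gamma_c\mid y)}\le1+e^{-\epsilon h/80}+e^{-n/4}\le1+2e^{-\epsilon h/80}.$$

This proves Theorem 3.

In Corollary 1 we have $m\to\infty$, $m/d\to0$, $h\to\infty$ and $mh/n\le10(\log d)/\sqrt d\to0$. So (B1) holds eventually. So does (B2), because $\lambda=3h+O(1)$ and $\Lambda_d\ge4h$. Finally, (A4) implies $\Lambda_d\ge4\log p$, and $(n/d)\log d=o(n)$. □

#### A.2.4. Proof of Theorem 4

Put $\nu=\lfloor n/2\rfloor$ and

$$N=\min\Big\{p-s+1,\ \max\big(\nu,\ \lfloor e^{\nu/(64(d+1))}\rfloor\big)\Big\}.$$

Then $N\ge16$, and $\log N$ is at least an absolute constant times $\min\{\log p,\ n/d+\log n\}$. Lemma 4 applies with $t=d$.

Use its vectors $u_1,\dots,u_N$ as columns, placed in the first $\nu$ coordinates. Add $s-1$ columns of length $\sqrt{\log N}$ along the next $s-1$ coordinate axes. Let any remaining columns equal the last coordinate vector, which is orthogonal to all the previous ones.

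Let $\beta^i$ have coefficient one on $u_i$ and on the $s-1$ added columns, and zero elsewhere. By orthogonality and Lemma 4(a), each omitted active column contributes at least $(\log N)/18$ to $\|(I-P_W)X\beta^i\|^2$ when $|W|\le d$. So $\Lambda_d\ge(\log N)/18$. Recovering the support amounts to recovering $i$, and only the first $\nu$ coordinates of $y$ depend on $i$. Lemma 4(b) completes the proof. □

#### A.2.5. Proof of Theorem 5

**[Part A.]** Put $k=\lfloor d/(2m)\rfloor$, so that $k\to\infty$ and $m\le n/k$. For large $n$, Lemma 1 with $S=\emptyset$ gives

$$|\mathcal L_\theta|\le m(2ek)^m(1+64k\theta/\tau)^{n/k}\le e^{o(n)}\theta^{n/4}\qquad(\theta\ge1).$$

Here and below, the error terms are uniform over designs and parameters. Thus Lemma 2 applies, and we work on its event.

The true model has full rank by the separation condition. Moreover,

$$D(\gamma_c,P_{\gamma_c}y)\ge\sqrt{\delta n}-\|P_{\gamma_c}\xi\|=(1-o_P(1))\sqrt{\delta n},$$

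whereas $\tau R_{\gamma_c}=(\tfrac12+o_P(1))\sqrt{\delta n}$. So $\gamma_c$ survives with probability tending to one.

Suppose a survivor $\gamma\ne\gamma_c$ has $R_\gamma\le R_{\gamma_c}$. Since $R_{\gamma_c}\le\|\xi\|\le2\sqrt n$, Lemma 2 gives $\gamma\in\mathcal L_1$ and $R_\gamma>\sqrt n/8$. Put $v=P_\gamma y-\mu$. If $\gamma\not\supseteq\gamma_c$, then $\|v\|\ge\sqrt{\delta n}$. Otherwise take $j\in\gamma\setminus\gamma_c$ and $W=\gamma\setminus\{j\}$, which gives

$$\|v\|\ge\|(I-P_W)P_\gamma y\|\ge\tau R_\gamma>\sqrt{\delta n}/16 .$$

On the other hand, $\|\xi-v\|=R_\gamma\le\|\xi\|$ implies $\|v\|^2\le2\langle\xi,v\rangle$, and so $\|v\|\le2\|P_{\gamma\cup\gamma_c}\xi\|$. In both cases, therefore, $\|P_{\gamma\cup\gamma_c}\xi\|^2\ge\delta n/1024$. Since $Ee^{\chi^2_{2m}/4}=2^m$, the probability that this happens for some $\gamma\in\mathcal L_1$ is at most $|\mathcal L_1|\,2^me^{-\delta n/4096}$, which tends to zero.

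**[Part B.]** Write $s=s_n$ and $d=d_n$. Choose an integer $K$ with $d\le Ks$ for infinitely many $n$, and take such an $n$ large. Apply Lemma 4 with $\nu=\lfloor n/2\rfloor$, $t=K$ and $N=\lfloor e^{\nu/(64(K+1))}\rfloor$.

Let $p=sN$, and split the coordinates into $N$ blocks of size $s$. Let $H\subseteq\mathbb R^p$ be the space of vectors that are constant on each block. A generic linear map from $\mathbb R^p/H$ to $\mathbb R^d$ is injective on each of finitely many given subspaces of dimension at most $d$. Hence there is a linear map $G:\mathbb R^p\to\mathbb R^d$, vanishing on $H$, such that every $d$-sparse vector in its kernel lies in $H$.

Let $\bar b_l$ be the average of $b$ over block $l$. For $M>0$, define the design by

$$Xb=\Big(\sum_l\bar b_lu_l,\ MGb,\ 0\Big)\in\mathbb R^\nu\times\mathbb R^d\times\mathbb R^{n-\nu-d}.$$

The indicator $\beta^i$ of block $i$ has mean $X\beta^i=(u_i,0,0)$. If $|W|\le d$ and $W$ does not contain block $i$, then

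$$\|(I-P_W)X\beta^i\|^2=\min_{\operatorname{supp}b\subseteq W}\Big\{\Big\|u_i-\sum_l\bar b_lu_l\Big\|^2+M^2\|Gb\|^2\Big\}.$$

A minimizer satisfies $\|Gb\|\le\|u_i\|/M$. So, as $M\to\infty$, its distance from the subspace $\{b\in H:\operatorname{supp}b\subseteq W\}$ tends to zero. Vectors in this subspace are supported on at most $K$ blocks, none of which is block $i$. By Lemma 4(a), the lower limit of the minimum is at least $(\log N)/18$.

There are finitely many pairs $(i,W)$. For large $M$, all these minima therefore exceed $(\log N)/20\ge\delta n$, where $\delta>0$ depends only on $K$. Thus $(\beta^i,1)\in\Theta_\delta(X)$ for every $i$, and Lemma 4(b) gives the claim. □

#### A.2.6. Proof of Proposition 1

Take orthogonal centered vectors $x_1,x_2$ of length $\sqrt n$. Let $E$ be the orthogonal complement of $x_1$, $x_2$ and the constant vector. Draw the other $p-2$ columns independently from the standard normal law on $E$. Then $\Lambda_d=b^2n$.

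By (6), the probability that some random column lies within $n^{1/4}$ of the span of $d-1$ others is at most

$$p^d(2n^{-1/4})^{3n/4}\le2^{3n/4}n^{n/6-3n/16}\to0 .$$

Also $P(\chi_n^2>10n)\le e^{-3n}$, so with probability tending to one all columns have squared length at most $10n$. On these events, the Gram matrix $\Gamma$ of any $d$ or fewer columns satisfies $\operatorname{tr}\Gamma^{-1}\le d/\sqrt n$ and $\operatorname{tr}\Gamma\le10dn$. Its eigenvalues thus lie in $[1,n^2]$ for large $n$, which is (A3).

Let $\omega$ be the unit vector along the projection of $\xi$ onto $E$. Given $\xi$, each random column independently satisfies

$$\langle x_j,\omega\rangle\ge\sqrt n,\qquad\|x_j-\langle x_j,\omega\rangle\omega\|^2\le n\tag{12}$$

with probability at least $e^{-n}$, for large $n$. So some column satisfies (12) with probability tending to one. By Fubini's theorem and Markov's inequality, we can fix designs that satisfy (A3) and for which this remains true over the randomness of $\xi$ alone.

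(a) Condition (A4) holds because $17n>16n\ge4s\log p$, and (A1) and (A2) are clear. In equation (2) of MD, the posterior probability of $\gamma$ is proportional to

$$(p-1)^{-|\gamma|}\,|I+g_nX_\gamma'X_\gamma|^{-1/2}\,Q_\gamma^{-n/2},\qquad Q_\gamma=y'\{I-X_\gamma(I/g_n+X_\gamma'X_\gamma)^{-1}X_\gamma'\}y .$$

For $\gamma\subseteq\{1,2\}$ we have $Q_\gamma=R_\gamma^2+\|P_\gamma y\|^2/(1+g_nn)$. Hence $Q_{\{1,2\}}/n\to1$ and $Q_{\{1\}}/n\to18$ in probability. The posterior odds of $\{1\}$ against $\{1,2\}$ are thus at least $(p-1)(18+o_P(1))^{-n/2}$, which diverges because $e^4>18$.

Whenever $\{1,2\}$ is available in their second stage, so is $\{1\}$. The probability of selecting $\gamma_c$ therefore tends to zero.

(b) A column satisfying (12) explains at least half of the squared norm of the projection of $\xi$ onto $E$. For this column,

$$R^2_{\{1,j\}}\le\big(\tfrac14+\tfrac12+o_P(1)\big)n ,$$

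whereas $R^2_{\{1,2\}}=(1+o_P(1))n$. □
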